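# Instance-Optimal Best-Effort Adaptation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-effort adaptation, where a small labeled target sample is supplemented by a large labeled source sample, when the importance weights between the two domains are known only up to a bounded factor. For linear predictors with the squared loss, or any other smooth and strongly convex loss, we give a polynomial-time reweighting algorithm that is instance-optimal. At each pair of distributions, its excess risk matches a local minimax lower bound valid for all algorithms, up to a factor independent of the distributions, the dimension and the sample sizes. Only mild conditions on the size of the source sample are needed. The model may be misspecified, the labels may shift, and the target sample may be far smaller than the dimension. The optimal rate has an explicit form, and simpler rules miss it. On one regression problem it is $O(1/n)$, while mixing the two samples in any proportion, or fitting the source weights to the target sample, leaves a constant excess risk.

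## 1 Introduction

A learner holds $n$ labeled points from the domain $P$ it cares about and $m\gg n$ labeled points from a related domain $Q$. It plans to train on a weighted combination of these points. Which weights should it use, and could an entirely different method do better?

Awasthi, Cortes and Mohri (2023) call this problem *best-effort adaptation*. They bound the target loss by a weighted empirical loss plus discrepancy and complexity terms, and they propose to minimize the bound jointly over the weights and the hypothesis. Two questions remain. Their objective is not convex, and no efficient method is known to find its minimum. Their lower bound shows that one inequality is tight for fixed weights, but not that any algorithm makes the best use of the data.

We give an algorithm that is both efficient and optimal for linear prediction, in the regime where reweighting is meant to work. The density ratio $dP/dQ$ is assumed to lie within a factor $e^{\rho}$ of a known reference function, and is otherwise arbitrary. Let $g$ be the whitened gradient of the loss at the best target predictor. With an abundant source sample, the optimal excess risk is, up to constants, the square of
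$$\inf_{g=a+b}\ \Big\{\rho\sup_{|u|\le1}\mathbb E_P|\langle u,a\rangle|+\sqrt{\mathbb E_P|b|^2/n}\Big\}.$$
The part $a$ of the gradient is borrowed from the source, at the cost of a discrepancy. The part $b$ is learned from the target, at the cost of a variance. Our algorithm attains this rate without knowing $g$, by solving $O(e^{2\rho}\log n)$ convex programs. Its output is an ordinary vector of sample weights.

Earlier optimality results for transfer are mostly worst-case over a family of distributions (Hanneke and Kpotufe, 2019, 2024), or assume a well-specified model under covariate shift (Ma et al., 2023; Ge et al., 2024). Closest in method are Juditsky and Nemirovski (2018a,b). They use semidefinite programming to design estimators for linear Gaussian models that are optimal up to a logarithmic factor. Here the quantity to be estimated is nonlinear in the unknown weights, the geometry of the problem depends on the unknown predictor, and no logarithm is lost. Appendix A discusses related work and the origin of our tools.

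Section 2 introduces the definitions. Section 3 states the learning guarantee and the lower bound. Section 4 describes the algorithm, and Section 5 compares it with other reweighting methods. Proofs are in Appendices B–D.

## 2 Preliminaries

Points are pairs $z=(x,y)$ with $x\in\mathbb R^d$. The learner receives $m$ i.i.d. points from $Q$ and, independently, $n\le m$ i.i.d. points from $P$. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants whose values may change from line to line.

**Losses.** The loss $\ell(t,y)$ is twice differentiable in $t$, with $1\le\ell''\le\kappa$. The squared loss $\frac12(t-y)^2$ has $\kappa=1$. The logistic loss on a bounded interval, extended quadratically and rescaled, is another example. For $h\in\mathbb R^d$, let
$$\ell_h(z)=\ell(\langle h,x\rangle,y),\qquad \mathcal L(P,h)=\mathbb E_P\,\ell_h,\qquad \mathcal E(P,h)=\mathcal L(P,h)-\min\mathcal L(P,\cdot).$$
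We assume that $\mathcal L(P,\cdot)$ is finite and that $\Sigma=\mathbb E_P\,xx^\top$ is invertible. Let $h^*$ minimize $\mathcal L(P,\cdot)$. The whitened gradient
$$g(z)=\Sigma^{-1/2}\nabla\ell_{h^*}(z)$$
has mean zero under $P$. We assume that $\mathbb E_P|g|^2<\infty$.

**Shifts.** Let $r\ge0$ be a known function and $\rho\ge0$ a known number. The pair $(P,Q)$ is an *$(r,\rho)$-shift* if $w=dP/dQ$ exists and
$$e^{-\rho}r(z)\le w(z)\le e^{\rho}r(z).$$
The choice $r\equiv1$ says that the two domains have a bounded density ratio. In general $r$ may vanish or be unbounded, and can be thought of as a crude estimate of the importance weights. The remaining factor $w/r$ may depend on both $x$ and $y$ in any way.

**Complexity.** For a vector-valued function $a$, let
$$\mathrm{dis}(a)=\sup_{|u|\le1}\mathbb E_P|\langle u,a\rangle|=\sup_{\|f\|_\infty\le1}\big|\mathbb E_P[fa]\big|,\qquad \|a\|_2=(\mathbb E_P|a|^2)^{1/2}.$$
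Thus $\mathrm{dis}(a)$ is the largest discrepancy, in the sense of Mansour et al. (2009), between $P$ and a reweighting $(1+f)P$, for the linear losses $\langle u,a(z)\rangle$. Define
$$\Gamma=\inf_{g=a+b}\Big\{\rho\,\mathrm{dis}(a)+\frac{\|b\|_2}{\sqrt n}\Big\},\qquad V=\mathbb E_P\frac{|g|^2}{\nu},\qquad \nu(z)=n+\frac m{w(z)},$$
where $a$ and $b$ range over square-integrable functions.

The function $\nu$ is the effective sample size at $z$. The quantity $V$ is the usual variance term for importance weighting on the pooled sample when $w$ is known exactly. It tends to zero as $m\to\infty$. The quantity $\Gamma^2$ is the price of not knowing $w$.

## 3 Instance-dependent learning bounds

The following guarantee holds for the algorithm REVEAL of Section 4.

**Theorem 1.** *Let $(P,Q)$ be an $(r,\rho)$-shift and let $\delta\in(0,1)$. Suppose that*
$$d\sup_{u^\top\Sigma u=1}\mathbb E_P\frac{\langle u,x\rangle^4}{\nu}\le c\,\delta^2.\tag{1}$$
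*Then, with probability at least $1-\delta$, REVEAL returns nonnegative sample weights $q$ such that the minimizer $\hat h$ of the $q$-weighted empirical loss satisfies*
$$\mathcal E(P,\hat h)\le C\,\kappa^5e^{14\rho}\delta^{-2}\,(\Gamma^2+V).$$

Condition (1) only ensures that the pooled design matrix is not degenerate. If $x$ has finite fourth moments, it holds for every $n\ge1$ once $m$ is large. For $r\equiv1$ and features of bounded kurtosis, it asks that $m$ be of order $d$.

The next theorem shows that both terms are needed. It applies even to algorithms designed with full knowledge of $(P,Q)$, when they are run on a nearby pair.

**Theorem 2.** *Let $(P,Q)$ be an $(r,\rho)$-shift, and fix any algorithm that outputs $\hat h\in\mathbb R^d$.*

*(a) There is a $P'$ with $|\log(dP'/dP)|\le\min(\rho,1)/10$ such that, on samples from $(P',Q)$, with probability at least $c$,*
$$\mathcal E(P',\hat h)\ge c\,\kappa^{-4}(1+\rho)^{-2}\,\Gamma^2.$$

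*(b) Let $K=\mathbb E_P[gg^\top/\nu]$, with inverses taken on its range. Suppose that $r$ is constant or $n\rho^2\ge C$, and that*
$$\mathbb E_P\Big[\frac{|g|^2}{\nu}\,1\{|K^{-1/2}g|\le\nu\}\Big]\ge\frac V2.\tag{2}$$
*Then there is an $(r,1.1\rho)$-shift $(P',Q')$, with $dP'/dP$ and $dQ'/dQ$ in $[\frac12,2]$, such that, on samples from $(P',Q')$, with probability at least $c$,*
$$\mathcal E(P',\hat h)\ge c\,\kappa^{-4}V.$$

Part (a) needs no condition beyond those of Section 2. Condition (2) is of Lindeberg type. For constant $r$ and $\mathbb E|g|^4\le k_4(\mathbb E|g|^2)^2$, it follows from the Markov and Cauchy–Schwarz inequalities once $m\ge16e^{10\rho}k_4d$.

Let $\mathfrak M(\rho)$ be the minimax expected excess risk over all $P$ such that $(P,Q)$ is an $(r,\rho)$-shift, for algorithms that know $Q$ exactly and have unlimited time. Theorem 2(a) gives $\Gamma^2\le C\kappa^4(1+\rho)^2\,\mathfrak M(1.1\rho)$, and hence the following.

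**Corollary 3.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*
$$\mathcal E(P,\hat h)\le C(\kappa,\rho,\delta)\,\big[\mathfrak M(1.1\rho)+V\big].$$

**Interpreting the bounds.** Giving total weight $\alpha$ to the source corresponds to the decomposition $g=\alpha g+(1-\alpha)g$. Its cost in the definition of $\Gamma$ is linear in $\alpha$, so it is smallest at an endpoint. General decompositions can trust the source in some directions, or in some regions, and the target in others. The next proposition shows both effects.

**Proposition 4.** *(i) Suppose that $\mathbb E\langle u,g\rangle^4\le k_4(\mathbb E\langle u,g\rangle^2)^2$ for all $u$, and that $n\rho^2\ge1$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb E\,gg^\top$. Then, up to factors depending only on $k_4$,*
$$\Gamma^2\asymp\frac1n\sum_{j\le\min(d,\,n\rho^2)}\lambda_j.$$

*(ii) For the squared loss, suppose that $x$ is the $j$th basis vector with probability $\mu_j$, and that the residual of $h^*$ is then $\pm\sigma_j$. Then, up to absolute constants,*
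$$\Gamma^2\asymp\sum_j\sigma_j^2\min\{\rho^2\mu_j,\ 1/n\}.$$

Take $\rho=1$, unit noise and $d\ge n$. Gaussian features give $\Gamma^2\asymp1$. Indicator features with frequencies $\mu_j\propto j^{-2}$ give $\Gamma^2\asymp n^{-1/2}$. After whitening, the two problems have the same second moments. The optimal rate is therefore not a function of second moments, although the squared-loss discrepancy for linear predictors is.

## 4 Best-effort adaptation algorithm

REVEAL merges the two samples and hides the domain of each point. It then uncovers the domains a few at a time.

**Pooling.** Let $n_0=\delta n/4$ and $\lambda=n_0/m$. For $i=1,\dots,m$, draw $s_i\sim\mathrm{Bernoulli}(\lambda)$. Let $z_i=(x_i,y_i)$ be the next unused target point if $s_i=1$, and the next unused source point otherwise. The algorithm aborts if the target points run out. Define
$$p_i=\frac{\lambda w(z_i)}{\lambda w(z_i)+1-\lambda},\qquad \bar p_i=\frac{\lambda e^\rho r(z_i)}{\lambda e^\rho r(z_i)+1-\lambda}.$$
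The unknown number $p_i$ is the probability that $s_i=1$ given $z_i$. It is also the ideal weight of $z_i$. The number $\bar p_i$ is known. With $B=e^{2\rho}$ and $\beta=1-1/B$,
$$\bar p_i/B\le p_i\le\bar p_i,\qquad\text{so that}\qquad 0\le\bar p_i-p_i\le\beta\bar p_i.\tag{3}$$

Let $U_t$ be the set of indices whose $s_i$ is still hidden at round $t$, with $U_1=\{1,\dots,m\}$. In round $t$, sums run over $U_t$. Set
$$F_t(h)=\sum_i\bar p_i\,\ell_h(z_i),\qquad \Sigma_t=\sum_i\bar p_i\,x_ix_i^\top,\qquad \|u\|_t^2=u^\top\Sigma_tu.$$
Let $\|\cdot\|_{t,*}$ be the dual norm. The algorithm aborts if $\Sigma_t$ is singular. The Bregman divergence of $F_t$ satisfies
$$D_t(h,h')=F_t(h)-F_t(h')-\langle\nabla F_t(h'),h-h'\rangle\ge\tfrac12\|h-h'\|_t^2.$$

**Discrepancy relaxation.** Computing the empirical version of $\mathrm{dis}$ requires maximizing a convex function. For vectors $a=(a_i)$ we use instead
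$$N_t(a)=\max_{X\succeq0,\ \mathrm{tr}(X\Sigma_t)\le1}\ \sum_i\bar p_i\sqrt{a_i^\top Xa_i}.$$
The little Grothendieck inequality states that
$$\sup_{\|u\|_t\le1}\sum_i\bar p_i|\langle u,a_i\rangle|\ \le\ N_t(a)\ \le\ \sqrt{\tfrac\pi2}\ \sup_{\|u\|_t\le1}\sum_i\bar p_i|\langle u,a_i\rangle|.\tag{4}$$
For the left side, take $X=uu^\top$. For the right side, take $u\sim N(0,X)$, so that $\mathbb E|\langle u,a_i\rangle|=\sqrt{(2/\pi)\,a_i^\top Xa_i}$ and $\mathbb E\|u\|_t\le1$.

**Optimization problem.** Let $e_i(h)=\langle h,x_i\rangle-\arg\min_t\ell(t,y_i)$. This residual is affine in $h$, and
$$\nabla\ell_h(z_i)=\theta_i(h)\,e_i(h)\,x_i\quad\text{with }\theta_i(h)\in[1,\kappa].$$
We take $\theta_i(h)=1$ when $e_i(h)=0$. Set
$$\gamma=2B\kappa^2,\qquad \bar\beta=1-\frac1{2B},\qquad T=\lceil2B\log(2n)\rceil,\qquad \eta_t=\frac{\bar\beta^{(T-t)/2}}{8B}.$$
Start from $h_1=\arg\min F_1$. For $t=1,\dots,T$, perform three steps.

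1. Find a joint minimizer $(h_t',b)$, over $h\in\mathbb R^d$ and vectors $b_i\in\mathbb R^d$, of
$$D_t(h,h_t)+\gamma\Big[\beta^2N_t\big((e_i(h)x_i-b_i)_i\big)^2+\frac1{\eta_t}\sum_i\bar p_i\|b_i\|_{t,*}^2\Big].\tag{5}$$
2. Draw independent $\chi_i\sim\mathrm{Bernoulli}(\eta_t)$ for $i\in U_t$. Uncover $s_i$ when $\chi_i=1$, and let $U_{t+1}=\{i\in U_t:\chi_i=0\}$.
3. Let $h_{t+1}$ minimize $F_t(h)+\langle c_t,h\rangle$, where
$$c_t=\sum_{i\in U_t}\Big(\frac{\chi_is_i}{\eta_t}-\bar p_i\Big)\theta_i(h_t')\,b_i.$$

**Final weights.** Return weights $q_i\in[\bar p_i/B,\bar p_i]$, $i\in U_T$, that minimize $\|\sum_iq_i\nabla\ell_{h_{T+1}}(z_i)\|_{T,*}$. All other points get weight zero.

Step 3 is a mirror descent step on the ideally weighted loss, with $F_t$ as the mirror map and an estimated gradient. The bracket in (5) bounds the squared bias and the variance of that estimate. At a poor hypothesis, this error can be large enough to undo the progress of the step. Minimizing over $h$ as well as $b$ prevents that, by moving to a nearby hypothesis whose gradient is easier to estimate.

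**Running time.** Problem (5) is jointly convex. Writing $\sqrt v=\inf_{\mu>0}\frac12(\mu+v/\mu)$ and applying the minimax theorem gives
$$N_t(a)=\inf_{\mu_i>0}\ \frac12\Big[\sum_i\bar p_i\mu_i+\lambda_{\max}\Big(\sum_i\frac{\bar p_i\,a_ia_i^\top}{\mu_i}\Big)\Big].$$
By Schur complements, this is a semidefinite program of polynomial size. All other minimizations are also convex and of polynomial size. As is customary, we treat convex programs as solved exactly.

## 5 Comparison with other reweighting methods

Two rules for choosing weights are in common use. The first minimizes $\alpha$ times the source loss plus $1-\alpha$ times the empirical target loss (Ben-David et al., 2010). The second searches for source weights whose weighted minimizer best fits the target sample (Ren et al., 2018). Both can fail badly, even when given $Q$ itself.

**Proposition 5.** *For the squared loss and each $n$, there is a pair $(P,Q)$ in dimension $n^3+1$, with $dP/dQ\in[\frac12,\frac32]$ and $\Gamma^2\le C/n$, for which the following hold with probability tending to one as $n\to\infty$.*

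*(i) For every $\alpha\in(0,1]$, the minimizer of $\alpha\mathcal L(Q,h)+(1-\alpha)\mathcal L(\widehat P,h)$ has excess risk at least $c$. Here $\widehat P$ is the empirical target distribution.*

*(ii) For a weight function $v$ with values in $[\frac12,\frac32]$, let $h^v$ minimize $\mathbb E_Q[v\,\ell_h]$. Then $\inf_v\mathcal L(\widehat P,h^v)=o(1)$, and every $h^v$ with $\mathcal L(\widehat P,h^v)\le\frac18$ has excess risk at least $c$.*

In this example, for fixed $\delta$, Theorem 1 gives excess risk $O(1/n)$ from $m=O(n^5)$ source points. The search in (ii) includes the true importance weights. It fails because it prefers weights that fit the noise in the target sample.

## 6 Conclusion

When importance weights are known up to a bounded factor, sample reweighting is an optimal method for best-effort adaptation of linear predictors, and optimal weights can be found by convex programming.

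The result has limits. The algorithm needs $r$ and $\rho$ as inputs. Its constant is polynomial in $\kappa$, $e^\rho$ and $1/\delta$, so it says little when the reference weights are very inaccurate. Optimality is in the local minimax sense, with a slightly enlarged radius. Adapting to an unknown $\rho$, and treating losses without curvature such as the hinge loss, remain open.

## Appendix A. Related work

**Reweighting.** Cortes et al. (2010) analyze importance weighting. Cortes and Mohri (2014) minimize the squared-loss discrepancy by semidefinite programming. Our use of a bound as a joint objective in (5) follows Awasthi et al. (2023). Their bounds hold for general hypothesis sets and arbitrary shifts, so they cover more problems than ours. Chen and Feng (2026) prove minimax results for classifiers trained on a weighted mixture of the two samples. Driss et al. (2026) give stylized models in which weighting the source with the help of a small target set beats fine-tuning. To our knowledge, no earlier efficient algorithm is optimal at every distribution under an unknown bounded reweighting.

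**Bias–variance optimization.** For a single linear functional in Gaussian noise, Donoho (1994) shows that affine estimators are optimal up to a constant. Armstrong and Kolesár (2021) develop this idea for a scalar parameter under locally misspecified moment conditions. Juditsky and Nemirovski (2018a,b) treat vectors. Their logarithm arises from shrinking a Gaussian prior until it fits the constraints. We instead pass the prior through a bounded function. Our shift model resembles the marginal sensitivity model of Tan (2006).

**Tools.** The weights $p_i$ are the balance heuristic of Veach and Guibas (1995). The correction $c_t$ is a difference estimator of the kind used in survey sampling. The algorithmic use of (4) goes back to Nesterov (1998). Using a similar loss as a mirror map is due to Shamir et al. (2014), and our analysis of that step follows Bauschke et al. (2017) and Lu et al. (2018). The lower bound uses the van Trees argument (Gill and Levit, 1995).

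## Appendix B. Proof of Theorem 1

The algorithm and the quantities $\Gamma$ and $V$ are invariant under linear changes of coordinates. We therefore assume $\Sigma=I$ here and in Appendix C. Then $g=\nabla\ell_{h^*}$.

We analyze the algorithm with an unlimited supply of target points. By Markov's inequality, it uses more than $n$ of them with probability at most $\delta/4$. The pairs $(z_i,s_i)$ are now i.i.d., and the sets $U_t$ are independent of them. For every integrable $f$,
$$\mathbb E\sum_{i=1}^mp_if(z_i)=n_0\,\mathbb E_Pf,\qquad p_i=\frac{n_0}{n_0+(m-n_0)/w(z_i)}\le\frac{4n_0}{\delta\,\nu(z_i)}.\tag{6}$$

Let $\mathcal F_t$ be generated by all the $z_i$, the coins of rounds before $t$, and the $s_i$ with $i\notin U_t$. Then $h_t$, $h_t'$ and the vectors $b_i$ of round $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variables $s_i$, $i\in U_t$, are independent and $\mathrm{Bernoulli}(p_i)$.

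Let $L_t(h)=\sum_{i\in U_t}p_i\ell_h(z_i)$. Let $\Omega_t(h)$ be the minimum over $b$ of the bracket in (5). It is convex, being a partial minimum of a jointly convex function.

### B.1 Progress in one round

**Lemma 6.** *If $\Sigma_t$ is invertible, then*
$$\mathbb E[D_t(h^*,h_{t+1})\mid\mathcal F_t]\le\bar\beta\,D_t(h^*,h_t)+\gamma\,\Omega_t(h^*)+B\|\nabla L_t(h^*)\|_{t,*}^2.$$

*Proof.* We drop the index $t$ from $F,L,D,N,\Omega$ and the norms. Write $h'=h_t'$, $h^+=h_{t+1}$, $\theta_i=\theta_i(h')$ and $a_i=e_i(h')x_i-b_i$.

Since $h'$ minimizes $D(\cdot,h_t)+\gamma\Omega$, the vector $\nabla F(h_t)-\nabla F(h')$ is a subgradient of $\gamma\Omega$ at $h'$. Its inner product with $h^*-h'$ equals $D(h^*,h')+D(h',h_t)-D(h^*,h_t)$. Hence
$$D(h^*,h')+\gamma\Omega(h')\le D(h^*,h_t)+\gamma\Omega(h^*).\tag{7}$$

Let $M=F-L$. By (3), $M$ is convex and its Bregman divergence satisfies $D_M\le\beta D$. Put
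$$\zeta=c_t+\nabla M(h')=\sum_i(\bar p_i-p_i)\theta_ia_i+\sum_i\Big(\frac{\chi_is_i}{\eta_t}-p_i\Big)\theta_ib_i.$$
The first sum is $\mathcal F_t$-measurable. By (3) and (4), its dual norm is at most $\kappa\beta N(a)$. The coefficients $\chi_is_i/\eta_t-p_i$ are conditionally independent and centered, with variance at most $\bar p_i/\eta_t$. Therefore
$$\mathbb E[\|\zeta\|_*^2\mid\mathcal F_t]\le\kappa^2\,\Omega(h').\tag{8}$$

Let $\varepsilon=\zeta+\nabla L(h^*)$. Since $\nabla F(h^+)=-c_t$,
$$\nabla F(h^+)-\nabla F(h^*)=\nabla M(h')-\nabla M(h^*)-\varepsilon.$$
Taking the inner product with $h^+-h^*$ gives
$$D(h^*,h^+)+D(h^+,h^*)=D_M(h^*,h')+D_M(h^+,h^*)-D_M(h^+,h')-\langle\varepsilon,h^+-h^*\rangle.$$
Using $0\le D_M\le\beta D$ and $1-\beta=1/B$, we obtain
$$D(h^*,h^+)\le\beta D(h^*,h')-\frac{\|h^+-h^*\|^2}{2B}+\|\varepsilon\|_*\|h^+-h^*\|\le\beta D(h^*,h')+\frac B2\|\varepsilon\|_*^2.$$
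By (8), the conditional expectation of the right side is at most
$$\beta D(h^*,h')+B\kappa^2\Omega(h')+B\|\nabla L(h^*)\|_*^2.$$
Since $\beta\le\bar\beta$ and $B\kappa^2\le\bar\beta\gamma$, inequality (7) completes the proof. ∎

### B.2 The objective at the best predictor

Let $R=\Gamma^2+V$, and let $G_t$ be the indicator of the event $\Sigma_t\succeq(n_0/4)I$. It is $\mathcal F_t$-measurable and nonincreasing in $t$. When $G_t=1$, we have $\|v\|_{t,*}^2\le4|v|^2/n_0$ and $|u|^2\le4\|u\|_t^2/n_0$.

**Lemma 7.** *For $t\le T$,*
$$\mathbb E\big[G_t\|\nabla L_t(h^*)\|_{t,*}^2\big]\le\frac{Cn_0R}{\delta},\qquad \mathbb E[G_t\Omega_t(h^*)]\le\frac{CB^2n_0R}{\delta\,\eta_t},\qquad \mathbb E[G_1D_1(h^*,h_1)]\le\frac{CB^2n\,n_0R}{\delta}.$$

*Proof.* The vectors $p_ig(z_i)$ are i.i.d., centered and independent of $U_t$. By (6), $\mathbb E|\nabla L_t(h^*)|^2\le4n_0^2V/\delta$. This gives the first bound.

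For a function $a$, let $Z(a)=\sup_{|u|\le1}\sum_{i=1}^mp_i|\langle u,a(z_i)\rangle|$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor 2. They bound the $L_2$ norm of the centered supremum by four times the $L_2$ norm of $|\sum_i\sigma_ip_ia(z_i)|$. With (6), this yields
$$\big(\mathbb EZ(a)^2\big)^{1/2}\le n_0\,\mathrm{dis}(a)+\frac{8n_0}{\sqrt\delta}\Big(\mathbb E_P\frac{|a|^2}{\nu}\Big)^{1/2}.\tag{9}$$

Fix $g=a+b$ with $\rho\,\mathrm{dis}(a)+\|b\|_2/\sqrt n\le2\sqrt R$. Since $\nu\ge n$, we have $(\mathbb E_P|a|^2/\nu)^{1/2}\le\sqrt V+\|b\|_2/\sqrt n\le3\sqrt R$. Also $\beta\le\min(2\rho,1)$. Hence (9) gives $\beta^2\,\mathbb EZ(a)^2\le Cn_0^2R/\delta$.

In the definition of $\Omega_t(h^*)$, choose $b_i=b(z_i)/\theta_i(h^*)$. Then $e_i(h^*)x_i-b_i=a(z_i)/\theta_i(h^*)$. By (3), (4) and $\theta_i\ge1$,
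$$G_t\,\Omega_t(h^*)\le\frac{2\pi B^2}{n_0}\,\beta^2Z(a)^2+\frac{4B}{n_0\eta_t}\sum_{i=1}^mp_i|b(z_i)|^2.$$
The last sum has mean $n_0\|b\|_2^2\le4n_0nR=16n_0^2R/\delta$. This gives the second bound.

Finally, strong convexity gives
$$D_1(h^*,h_1)=F_1(h^*)-\min F_1\le\tfrac12\|\nabla F_1(h^*)\|_{1,*}^2.$$
By (3), $|\nabla F_1(h^*)|\le|\nabla L_1(h^*)|+B\beta Z(g)$. Moreover, $\beta\,\mathrm{dis}(g)\le2\rho\,\mathrm{dis}(a)+\|b\|_2\le4\sqrt{nR}$. Applying (9) to $g$ gives the third bound. ∎

### B.3 Completing the proof

Since $U_{t+1}\subseteq U_t$ and each loss is convex, $D_{t+1}\le D_t$ pointwise. Multiply the inequality of Lemma 6 by $G_t$, take expectations, and iterate. By Lemma 7,
$$\mathbb E[G_TD_T(h^*,h_{T+1})]\le\frac{CB^2n_0R}{\delta}\Big[n\bar\beta^T+\gamma\sum_{t=1}^T\frac{\bar\beta^{T-t}}{\eta_t}\Big].$$
We have $n\bar\beta^T\le1$ and $\sum_{j\ge0}\bar\beta^{j/2}\le4B$. Thus the sum over $t$ is at most $32B^2$, and
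$$\mathbb E\big[G_T\|h_{T+1}-h^*\|_T^2\big]\le C\kappa^2B^5n_0R/\delta.$$

In the norm $\|\cdot\|_T$, the $q$-weighted loss is $(1/B)$-strongly convex and $L_T$ is $\kappa$-smooth. The ideal weights $p$ are feasible in the final step. Therefore
$$\|\hat h-h_{T+1}\|_T\le B\|\nabla L_T(h_{T+1})\|_{T,*}\le B\kappa\|h_{T+1}-h^*\|_T+B\|\nabla L_T(h^*)\|_{T,*}.$$
When $G_T=1$, we also have $\mathcal E(P,\hat h)\le\frac\kappa2|\hat h-h^*|^2\le\frac{2\kappa}{n_0}\|\hat h-h^*\|_T^2$. Combining these bounds,
$$\mathbb E[G_T\,\mathcal E(P,\hat h)]\le C\kappa^5B^7R/\delta.\tag{10}$$

To bound $\Pr[G_T=0]$, we use Theorem 1.1 of Oliveira (2016). Let $X_1,\dots,X_m\in\mathbb R^d$ be i.i.d., with $\mathbb E\langle u,X_1\rangle^4\le k_4(\mathbb E\langle u,X_1\rangle^2)^2$ for all $u$. If $m\ge Ck_4(d+\log(2/\delta'))$, then $\sum_iX_iX_i^\top\succeq\frac m2\,\mathbb EX_1X_1^\top$ with probability at least $1-\delta'$.

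Take $X_i=1\{i\in U_T\}\sqrt{p_i}\,x_i$. Each index lies in $U_T$ independently, with probability at least $1-\sum_t\eta_t\ge\frac12$. By (6), $m\,\mathbb EX_1X_1^\top\succeq\frac{n_0}2I$, and we can take
$$k_4=\frac{8m}\delta\sup_{|u|=1}\mathbb E_P\frac{\langle u,x\rangle^4}{\nu}.$$
Condition (1) then gives $\Pr[G_T=0]\le\delta/4$. Markov's inequality applied to (10), at level $\delta/2$, proves the theorem. ∎

## Appendix C. Proof of Theorem 2

For $\epsilon>0$ and a positive function $\omega$, call $\phi(z)\in\mathbb R^d$ *feasible* if $|\phi|\le\epsilon$ everywhere and $\mathbb E_P[\omega\,\phi\phi^\top]\preceq I$. Define
$$J(\epsilon,\omega)=\sup_{\phi\text{ feasible}}\|\mathbb E_P\,g\phi^\top\|_F.$$
Multiplying a feasible $\phi$ by a scalar function with values in $[-1,1]$ keeps it feasible.

### C.1 Duality

**Lemma 8.** *For $\rho>0$, we have $\Gamma/\sqrt2\le J(\rho,n)\le\sqrt{\pi/2}\,\Gamma$.*

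*Proof.* Let $g=a+b$ and let $\phi$ be feasible. For $\|A\|_F\le1$, the argument of (4) gives
$$\mathbb E\langle Aa,\phi\rangle\le\rho\,\mathbb E|Aa|\le\sqrt{\pi/2}\,\rho\,\mathrm{dis}(a).$$
Cauchy–Schwarz, applied to each coordinate of $b$, gives $\|\mathbb E\,b\phi^\top\|_F\le\|b\|_2/\sqrt n$. This proves the upper bound.

For the lower bound, let $\Psi(b,X)=\rho\,\mathbb E|X^{1/2}(g-b)|+\|b\|_2/\sqrt n$, for $X\succeq0$ with $\mathrm{tr}X\le1$. Rank-one choices of $X$ show that $\Gamma\le\inf_b\max_X\Psi$. The function $\Psi$ is continuous, convex in $b$ and concave in $X$. By Sion's minimax theorem, some $X$ has $\inf_b\Psi(b,X)\ge\Gamma$.

Next, $\rho\,\mathbb E|X^{1/2}(g-b)|$ is the maximum of $\mathbb E\langle\phi,X^{1/2}(g-b)\rangle$ over $\{|\phi|\le\rho\}$. This set is convex and weakly compact in $L_2(P)$. A second application of the minimax theorem gives $\phi$ with $|\phi|\le\rho$ and
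$$\mathbb E\langle\phi,X^{1/2}g\rangle-\mathbb E\langle X^{1/2}\phi,b\rangle+\|b\|_2/\sqrt n\ge\Gamma\qquad\text{for all }b.$$
Hence $\mathbb E\langle\phi,X^{1/2}g\rangle\ge\Gamma$ and $n\|X^{1/2}\phi\|_2^2\le1$.

Let $W=I+n\,\mathbb E\phi\phi^\top$. Then $\phi'=W^{-1/2}\phi$ is feasible. The matrix $A=W^{1/2}X^{1/2}$ has $\|A\|_F^2=\mathrm{tr}X+n\|X^{1/2}\phi\|_2^2\le2$. Therefore $\Gamma\le\mathbb E\langle\phi',Ag\rangle\le\sqrt2\,J(\rho,n)$. ∎

### C.2 A prior on bounded reweightings

We treat both parts together. In part (a), let $\omega=n$ and $\epsilon=\min(\rho,1)/(50\kappa)$; the case $\rho=0$ is trivial. In part (b), let $\omega=\nu$ and $\epsilon=1/(50\kappa)$. Write $J=J(\epsilon,\omega)$. The bounds in Section C.4 show that there is nothing to prove if $J=0$.

Choose a feasible $\phi$ with $\|\mathbb E_Pg\phi^\top\|_F\ge0.9J$, and set $\phi=0$ where $w=0$. For each $z$, the map $\vartheta\mapsto\vartheta\exp(-\vartheta^2|\phi(z)|^2/2\epsilon^2)$ increases on $[0,1]$ from $0$ to at least $e^{-1/2}$. Let $\vartheta(z)$ be the point where it equals $e^{-1/2}$. Draw $\xi\sim N(0,I_d)$ and define
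$$f_\xi(z)=\epsilon\sin\Big(\frac{\vartheta(z)\langle\xi,\phi(z)\rangle}{\epsilon}\Big).$$
Then $|f_\xi|\le\epsilon$, the gradient $\nabla_\xi f_\xi$ is feasible for every $\xi$, and $\mathbb E_\xi\nabla_\xi f_\xi=e^{-1/2}\phi$.

Let $P_\xi$ be the distribution proportional to $(1+f_\xi)P$. In part (a), let $Q_\xi=Q$. In part (b), let $Q_\xi$ be proportional to $(1+f_\xi)Q$. The data are drawn from $(P_\xi,Q_\xi)$.

Consider $\psi(\xi)=\mathbb E_P[f_\xi g]$. Its Jacobian satisfies $\|\nabla\psi\|_F\le J$ everywhere, and $\|\mathbb E\nabla\psi\|_F\ge0.9e^{-1/2}J\ge J/2$. The function $\psi$ is odd, so it has mean zero. The Gaussian Poincaré inequality, applied to $\psi$ and then to $|\psi|^2$, gives
$$\mathbb E|\psi|^2\le J^2,\qquad \mathbb E|\psi|^4\le5J^4.\tag{11}$$

**Lemma 9.** *Every bounded estimator $\hat\psi$ has $\mathbb E|\hat\psi-\psi(\xi)|^2\ge J^2/12$.*

*Proof.* The score of one target point is $\nabla_\xi f_\xi/(1+f_\xi)$ minus its mean. Its Fisher information is therefore at most $(1-\epsilon)^{-2}\,\mathbb E_P\phi\phi^\top$. In part (b), a source point similarly contributes at most $(1-\epsilon)^{-2}\,\mathbb E_P[\phi\phi^\top/w]$. In both parts, the total is at most $2\,\mathbb E_P[\omega\,\phi\phi^\top]\preceq2I$.

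Let $\Lambda$ be the gradient in $\xi$ of the logarithm of the joint density of $\xi$ and the data. The prior contributes information $I$, so $\mathbb E\Lambda\Lambda^\top\preceq3I$. The likelihood ratios, $\psi$ and their gradients are bounded. We may thus integrate by parts in $\xi$ to get
$$\mathbb E[(\hat\psi-\psi)\Lambda^\top]=\mathbb E\nabla\psi.$$
Cauchy–Schwarz, applied to each row, gives $3\,\mathbb E|\hat\psi-\psi|^2\ge\|\mathbb E\nabla\psi\|_F^2\ge J^2/4$. ∎

### C.3 From estimation to excess risk

Let $h_\xi$ minimize $\mathcal L(P_\xi,\cdot)$. It also minimizes $\mathbb E_P[(1+f_\xi)\ell_h]$. That function is $(1-\epsilon)$-strongly convex and has gradient $\psi$ at $h^*$. Hence $|h_\xi-h^*|\le2|\psi|$. Its optimality condition reads
$$\psi=-\nabla\mathcal L(P,h_\xi)-\mathbb E_P\big[f_\xi(\nabla\ell_{h_\xi}-\nabla\ell_{h^*})\big].$$
By Cauchy–Schwarz and $\Sigma=I$, the last term has norm at most $\epsilon\kappa|h_\xi-h^*|\le|\psi|/25$. Therefore
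$$|-\nabla\mathcal L(P,\hat h)-\psi|\le\kappa|\hat h-h_\xi|+|\psi|/25.$$

Let $\hat\psi$ be the projection of $-\nabla\mathcal L(P,\hat h)$ onto the ball of radius $10J$. Let $\mathcal A$ be the event $\kappa|\hat h-h_\xi|>J/20$. Projection is nonexpansive, and $\psi$ lies within $(|\psi|-10J)_+\le|\psi|^2/(40J)$ of the ball. Thus
$$|\hat\psi-\psi|\le\frac J{20}+\frac{|\psi|}{25}+20J\,1_{\mathcal A}+\frac{|\psi|^2}{40J}.$$
Take $L_2$ norms and use (11) and Lemma 9:
$$\frac1{\sqrt{12}}\le\frac1{20}+\frac1{25}+20\sqrt{\Pr[\mathcal A]}+\frac{\sqrt5}{40}.$$
It follows that $\Pr[\mathcal A]\ge c_0:=4\cdot10^{-5}$. On $\mathcal A$,
$$\mathcal E(P_\xi,\hat h)\ge\tfrac14|\hat h-h_\xi|^2\ge\frac{J^2}{1600\,\kappa^2}.\tag{12}$$

### C.4 Completing the proof

*Part (a).* Every $\xi$ has $|\log(dP_\xi/dP)|\le3\epsilon\le\min(\rho,1)/10$. By scaling and Lemma 8,
$$J\ge\frac\epsilon\rho\,J(\rho,n)\ge\frac{c\,\Gamma}{\kappa(1+\rho)}.$$
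Some $\xi$ has $\Pr[\mathcal A\mid\xi]\ge c_0$, and (12) gives the claim.

*Part (b).* The function $\epsilon\,\nu^{-1}K^{-1/2}g\,1\{|K^{-1/2}g|\le\nu\}$ is feasible. Pair the corresponding matrix with $K^{1/2}$, whose Frobenius norm is $\sqrt V$. By (2), this gives $J\ge\epsilon\sqrt V/2$.

The ratios $dP_\xi/dP$ and $dQ_\xi/dQ$ lie in $[\frac12,2]$. Also,
$$\frac{dP_\xi}{dQ_\xi}=w\cdot\frac{1+\mathbb E_Qf_\xi}{1+\mathbb E_Pf_\xi}.$$
Hence $(P_\xi,Q_\xi)$ is an $(r,1.1\rho)$-shift whenever
$$|\mathbb E_Pf_\xi-\mathbb E_Qf_\xi|\le2\rho/25.\tag{13}$$

If $r$ is constant, then $w\ge e^{-2\rho}$, so $\|P-Q\|_1\le4\rho$ and (13) always holds. Otherwise, note that $\mathbb E_Pf_\xi$ and $\mathbb E_Qf_\xi$ are odd in $\xi$. By feasibility, their gradients have norm at most $n^{-1/2}$. By the Poincaré and Chebyshev inequalities, (13) fails with probability at most $c_0/2$ when $n\rho^2\ge C$.

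In either case, some $\xi$ satisfies (13) and has $\Pr[\mathcal A\mid\xi]\ge c_0/2$. Inequality (12) gives the claim. ∎

## Appendix D. Examples

### D.1 Proof of Proposition 4

*(i)* Let $H=\mathbb E\,gg^\top$ and $k=\min(d,\lfloor n\rho^2\rfloor)$. Let $\Pi$ project onto the top $k$ eigenvectors of $H$, and let $s=\sum_{j\le k}\lambda_j$. The choice $b=\Pi g$ gives $\Gamma\le\rho\sqrt{\lambda_{k+1}}+\sqrt{s/n}$, with $\lambda_{d+1}=0$. If $k<d$, then $\rho^2\lambda_{k+1}\le\frac{k+1}n\cdot\frac sk\le\frac{2s}n$. This proves the upper bound.

For the lower bound, let $\zeta=H^{-1/2}\Pi g$, and let $\mathcal B$ be the event $|\zeta|^2\le4k_4k$. Then $\Pr[\mathcal B^c]\le1/(4k_4)$ and $\mathbb E|\Pi g|^4\le k_4s^2$. By Cauchy–Schwarz, $\mathbb E[|\Pi g|^21_{\mathcal B}]\ge s/2$. The function $\phi=\zeta1_{\mathcal B}/\sqrt{4k_4n}$ is feasible for $J(\rho,n)$. Pairing $\mathbb E\,g\phi^\top$ with $H^{1/2}\Pi$ gives $J(\rho,n)^2\ge s/(16k_4n)$. Lemma 8 concludes.

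*(ii)* On the $j$th atom, $g=\pm\sigma_j\mu_j^{-1/2}x$. For the upper bound, take $b=g$ on the atoms with $n\rho^2\mu_j\ge1$, and $b=0$ elsewhere. Then $\|b\|_2^2$ is the sum of $\sigma_j^2$ over these atoms, and $\mathrm{dis}(a)^2$ is the sum of $\sigma_j^2\mu_j$ over the others. For the lower bound, apply Lemma 8 with $\phi=\pm\min\{\rho,(n\mu_j)^{-1/2}\}\,x$, using the sign of $g$. ∎

### D.2 Proof of Proposition 5

**Construction.** Let $k=n^3$, $\tau=\sqrt{2\pi}/n$ and $\epsilon=n^{-2}$. Draw $\zeta\sim N(0,I_k)$. Under $Q$, a point is *ordinary* with probability $1-\epsilon$. It then has $x=(1,\sqrt\tau\,\zeta)$ and an independent uniform label $y\in\{\pm1\}$. Otherwise it has $x=(0,\zeta/\sqrt\epsilon)$ and $y=0$.

Let $w=1+y/2$. This is an $(r,\rho)$-shift with $r\equiv\sqrt3/2$ and $e^\rho=\sqrt3$. Write $h=(h_0,h')$. Both domains have second-moment matrix
$$\Sigma=\mathrm{diag}\big(1-\epsilon,\ (1+(1-\epsilon)\tau)I_k\big).$$
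The best source predictor is $0$, and $h^*=(\frac12,0)$. Hence $\mathcal E(P,h)\ge\frac{1-\epsilon}2(h_0-\frac12)^2$.

The gradient $g$ vanishes off the ordinary points. Let $b$ be its first coordinate and $a$ the rest. Then $\|b\|_2\le C$ and $\mathrm{dis}(a)\le C\sqrt\tau$, so $\Gamma^2\le C/n$. Moreover, $V=O(n^2/m)$ and the left side of (1) is $O(n^5/m)$.

Let $\mathbf Z$ be the $n\times k$ matrix whose rows are the vectors $\zeta$ of the target sample, and let $\mathbf y$ be the label vector. With probability tending to one, three events hold. All target points are ordinary. We have $\|\mathbf Z\mathbf Z^\top/k-I\|=o(1)$. The empirical variance of the labels is $\frac34+o(1)$. We work on their intersection.

**Part (i).** The predictor $\bar h=(0,\ \tau^{-1/2}\mathbf Z^\top(\mathbf Z\mathbf Z^\top)^{-1}\mathbf y)$ interpolates the target sample and has $|\bar h|^2=O(n/(\tau k))=o(1)$. For $\alpha>0$, comparison with $\bar h$ shows that the minimizer $h$ has $\mathcal L(Q,h)\le\mathcal L(Q,\bar h)$. That is, $h^\top\Sigma h\le\bar h^\top\Sigma\bar h=o(1)$. Thus $h_0=o(1)$.

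**Part (ii).** Let $u=\mathbf Z^\top\mathbf y/|\mathbf Z^\top\mathbf y|$ and $v=1+\frac y2\,\mathrm{sign}\langle u,\zeta\rangle$. These weights leave the law of $x$ unchanged. Solving the normal equations gives $h^v_0=0$ and $(h^v)'=(1+o(1))\sqrt{\tau/2\pi}\,u$. Since $\mathbf Zu=\sqrt{k/n}\,(\mathbf y+o(\sqrt n))$, the predictions on the target sample are $\mathbf y+o(\sqrt n)$. The empirical loss is therefore $o(1)$.

Now let $v$ be arbitrary, let $h=h^v$, and let $f=\sqrt\tau\langle h',\zeta\rangle$. Suppose that $\mathcal L(\widehat P,h)\le\frac18$. On the target sample, the root mean square of $f$ is then at least $\frac{\sqrt3}2-\frac12-o(1)\ge\frac13$. It is also at most $(1+o(1))\sqrt{\tau k/n}\,|h'|\le3|h'|/\sqrt\tau$. Hence
$$|h'|\ge\sqrt\tau/9.\tag{14}$$

For the rest of the proof, $\mathbb E$ and $\|\cdot\|_2$ refer to ordinary points under $Q$. The normal equations are
$$\mathbb E[v(y-h_0-f)]=0,\qquad Wh'=(1-\epsilon)\sqrt\tau\;\mathbb E[v(y-h_0-f)\zeta],$$
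where $W\succeq I/2$ comes from the non-ordinary points.

Comparing the weighted losses of $h$ and $0$ gives $\|y-h_0-f\|_2^2\le3$, so $|h_0|\le2$. The second equation and Bessel's inequality then give $|h'|=O(\sqrt\tau)$, and so $\|f\|_2=O(\tau)$. Since $w(y-h_0)$ is independent of $\zeta$, the same equation also gives
$$|h'|\le2\sqrt\tau\,\big(3\|v-w\|_2+O(\tau)\big).$$
Together with (14), this shows that $\mathbb E|v-w|\ge\|v-w\|_2^2\ge c$.

Finally, $\mathbb E[w(\frac12-y)]=0$. The weight $w$ is maximal when $y=1$ and minimal when $y=-1$, so $(v-w)(\frac12-y)\ge\frac12|v-w|$ pointwise. The first normal equation yields
$$\big(\tfrac12-h_0\big)\,\mathbb Ev=\mathbb E\big[(v-w)(\tfrac12-y)\big]+\mathbb E[vf]\ge c-O(\tau).$$
Thus $\frac12-h_0\ge c$, and the excess risk is at least a constant. ∎
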